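# Optimal Rates of Exponential Consistency for M-estimators in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a generalized linear mixed model with $n$ independent clusters of size $m$ and unknown variance components. The known exponential tail bound for M-estimators of its regression coefficients weakens as $m$ grows, requires a convex loss, and contains a remainder whose decay is assumed. On a compact parameter set, we prove a bound for all $n,m\ge2$ that has none of these features. An error of size $t$ has probability at most $C\exp(-cnt^2)$. For coefficients that carry no random effect, the exponent improves to $nmt^2$ in the linear model and to $n\log^2(1+\sqrt m\,t)$ in the logistic and Poisson models. The maximum likelihood estimator attains these exponents, and in models with a random intercept no estimator improves their order. For fixed $t$ and growing $m$, its worst-case error probability in the logistic and Poisson models is $\exp\{-(\kappa+o(1))n\log^2m\}$, with an explicit constant $\kappa$ that is also optimal. In the linear and logistic models with bounded covariates, the minimum density power divergence estimator attains the optimal orders when its tuning parameter is $O(1/m)$. In the linear model this restriction is necessary.

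**Keywords:** M-estimators, Generalized linear mixed models, Large deviations, Minimax lower bounds, Density power divergence.

## 1 Introduction

In a generalized linear mixed model (GLMM), observations from the same cluster share a random effect. The parameters are usually fitted by minimizing an empirical loss. The negative log-likelihood gives the maximum likelihood estimator (MLE). A robust alternative is the minimum density power divergence estimator (MDPDE) of Basu et al. (1998), which Saraceno et al. (2020) studied in linear mixed models.

Exponential tail bounds for such M-estimators are needed when many models are fitted at once, as in variable screening. Fan and Song (2010) proved one for generalized linear models. Bratsberg, Thoresen and Ghosh (2022) extended it to GLMMs with $n$ clusters of size $m$. For a loss that is convex in $\beta$ and for fixed $t>0$, their Theorems 1 and 2 give
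$$\Pr(\|\hat\beta-\beta_0\|\ge t)\le \exp\Big(-\frac{cn}{mk_n^2K_n^2}\Big)+Cn\exp(-cK_n^\delta)+\Pr(\Omega_n^c).\tag{1}$$
Here $K_n\to\infty$ is a truncation level, $k_n$ is a Lipschitz constant of the truncated loss, and $\delta$ is a tail index of the covariates. The event $\Omega_n$ says that $\hat\beta$ has no larger empirical loss than $\beta_0$ when the variance components are set to their true values. The first exponent deteriorates as the clusters grow, and exponential decay of the last term is an assumption.

Other tail estimates concern linear models. Dicker and Erdogdu (2017) treat variance components, Imamura and Masuda (2024) treat a Gaussian quasi-likelihood, and Ghosh and Thoresen (2026) prove sure screening after replacing the random-effect covariance by a proxy. For GLMMs, Jiang, Wand and Bhaskaran (2022) prove asymptotic normality of the MLE when $m\to\infty$ and $m/n\to0$. The rate is $n^{-1/2}$ for coefficients with a random effect and $(nm)^{-1/2}$ for the others. Gao, Mo and Lyu (2026) remove the restriction on $m/n$ for a root of the likelihood equations in random intercept models. These limit theorems give no exponential bounds.

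We replace (1) by a single exponential term whose constants are free of $n$ and $m$ (Theorem 1). We then show that its exponent has the best possible order (Theorem 3), and we find the exact constant for logistic and Poisson responses (Theorem 4). In these two models the exponent $nmt^2$ suggested by asymptotic normality is correct only up to $t\approx m^{-1/2}$, and for fixed $t$ the true order is $n\log^2m$. The reason is that a random intercept near $-\log m$ makes almost every response in a cluster zero, and this has probability $\exp\{-O(\log^2m)\}$. To our knowledge, this rate, its constant and the uniformity in $m$ are new.

Deriving tail bounds from exponential moments of the loss is a classical method; see Ibragimov and Has'minskii (1981), Sieders and Dzhaparidze (1987), Golubev and Spokoiny (2009) and Spokoiny (2012). The use of a Sobolev inequality for this purpose goes back to the first of these works. Our main work is to evaluate the exponential moments in a GLMM, uniformly in $m$. Part of it uses only a subset of the data, as in Jiang (2013), and identification by two moments, as in Labouriau (2014).

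## 2 The model and the estimators

A cluster consists of a response $y\in\mathbb R^m$ and an $m\times p$ design matrix $X$ with rows $x_j^T$. Write $x_j=(z_j,w_j)$, where $z_j\in\mathbb R^q$ holds the covariates with a random effect and $1\le q<p$. Split $\beta=(a,\gamma)$ accordingly, and let $Z$ be the matrix with rows $z_j^T$.

The random effect $u\sim N(0,G)$ is independent of $X$. We write $G=LL^T$ with $L$ lower triangular, and collect the entries of $L$ in $\eta$. Given $(X,u)$, the responses are independent with densities
$$f(y_j\mid\theta_j)=\exp\{y_j\theta_j-b(\theta_j)\}\nu(y_j),\qquad \theta_j=x_j^T\beta+z_j^Tu,$$
with respect to Lebesgue or counting measure. The dispersion equals one, as in the main theorem of Bratsberg et al. (2022). The *linear*, *logistic* and *Poisson* models have $b(\theta)=\theta^2/2$, $\log(1+e^\theta)$ and $e^\theta$, respectively.

Put $v=a+u$ and $\xi=(v,\gamma)$, so that $\theta_j=x_j^T\xi$. Let $\phi_{a,\eta}$ be the $N(a,G)$ density. The full parameter is $\vartheta=(a,\gamma,\eta)\in\Theta\subset\mathbb R^d$, and the density of $y$ given $X$ is
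$$f_\vartheta(y)=\int\prod_{j=1}^mf(y_j\mid x_j^T\xi)\,\phi_{a,\eta}(v)\,dv.$$
We write $P_\vartheta$ for the law of $(y,X)$ and $\Pi_\xi$ for its law given $\xi$.

We observe $n$ independent, identically distributed clusters, with empirical average $\mathbb P_n$. For a loss $\rho_\vartheta(y,X)$, the M-estimator $\hat\vartheta$ is any measurable minimizer of $\mathbb P_n\rho_\vartheta$ over $\Theta$. Its target is the best-fitting parameter $\vartheta_0$, and we put $\Delta_\vartheta=\rho_\vartheta-\rho_{\vartheta_0}$.

**Example 1: MLE.** The loss is $\rho_\vartheta=-\log f_\vartheta(y)$.

**Example 2: MDPDE.** For a tuning parameter $\alpha>0$, the loss is
$$\rho_\vartheta=\int f_\vartheta^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_\vartheta(y)^\alpha .$$
It is not convex in $\beta$, even in the linear model.

## 3 Main Results: Optimal Exponential Bounds

Let $\nabla_m=(\nabla_a,m^{-1/2}\nabla_\gamma,\nabla_\eta)$. Put $g(r)=r$ in the linear model and $g(r)=\log(1+r)$ otherwise. We measure the error by
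$$D(\vartheta)=\|a-a_0\|+\|\eta-\eta_0\|+g\big(\sqrt m\,\|\gamma-\gamma_0\|\big).$$
Positive constants $c,C$ may change from line to line. They depend on $\Theta$, $b$, the covariate distribution and quantities declared fixed, but never on $n$, $m$ or $\vartheta_0$. Constants $C_d$ depend only on $d$.

For two laws, let $H(P,P')=\int\sqrt{dP\,dP'}$ and $\|P\wedge P'\|=\int\min(dP,dP')$. The affinity $H$ multiplies over independent observations and cannot decrease when data are discarded. Also $\|P\wedge P'\|\ge H(P,P')^2/2$ (Tsybakov, 2009, Section 2.4). For any event $\mathcal R$ and $0<\lambda<1$, Hölder's inequality gives
$$\int(dP')^\lambda(dP)^{1-\lambda}\le P(\mathcal R)^{1-\lambda}+P'(\mathcal R^c)^\lambda.\tag{2}$$

Our assumptions are as follows.

- **A.1** $\Theta$ is a product of compact intervals of positive length. It contains $\vartheta_0$, and the diagonal of $L$ is positive on $\Theta$.
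- **A.2** The clusters have law $P_{\vartheta_0}$. The function $b$ is finite on $\mathbb R$, with $b''>0$ and $|b'''|\le b''$.
- **A.3** The $x_j$ are independent copies of a vector $x$ with $\mathrm E\,xx^T$ positive definite. For every $k$, $\sup_\vartheta \mathrm E_\vartheta(\|x_1\|^k+|y_1|^k)<\infty$.
- **A.4** There are fixed $\lambda,V>0$ such that $M(\vartheta):=\mathrm E\,e^{-\lambda\Delta_\vartheta}\le\exp\{-VD(\vartheta)^2\}$ on $\Theta$.
- **A.5** The loss is continuously differentiable in $\vartheta$, and $\mathrm E[e^{-\lambda\Delta_\vartheta}\|\nabla_m\rho_\vartheta\|^{d+1}]\le C$ on $\Theta$.

Assumptions A.2 and A.3 concern the model. All three named models satisfy the condition on $b$. The moment condition holds in the linear and logistic models when $x$ has all moments, and in the Poisson model when, for example, $z$ is bounded and $w$ is Gaussian. We need no exponential moment of the response. Assumption A.7 of Bratsberg et al. (2022) does require one, and so excludes the Poisson model.

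Assumptions A.4 and A.5 concern the loss on a single cluster. We prove them for both examples in Section 4.

**Theorem 1 (Tail bound for all cluster sizes).** *Under A.1, A.4 and A.5, for all $n,m\ge2$ and $t>0$,*
$$\Pr\{D(\hat\vartheta)\ge t\}\le C\exp(-Vnt^2/8).$$
*In particular,*
$$\Pr(\|\hat\beta-\beta_0\|\ge t)\le Ce^{-cnt^2},\qquad \Pr(\|\hat\gamma-\gamma_0\|\ge t)\le C\exp\{-cn\,g(\sqrt m\,t)^2\}.\tag{3}$$
*Under A.1–A.3 alone, (3) holds for the MLE. For any fixed $A$, it then also holds for the MDPDE with $\alpha\le A/m$ in the linear and logistic models with bounded $x$.*

*Proof.*

*Step 1: one cell.* Let $Q\subset\Theta$ be a closed box whose side lengths form the vector $l$, and let $\circ$ denote the entrywise product. We claim that, for every $n\ge1$ and $\lambda>0$,
$$\Pr(\hat\vartheta\in Q)\le C_d\Big(\sup_QM\Big)^{n-1}\sup_Q\mathrm E\Big[e^{-\lambda\Delta_\vartheta}\big(1+\lambda\sqrt n\,\|l\circ\nabla\rho_\vartheta\|\big)^{d+1}\Big].\tag{4}$$
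Call the last supremum $B$ and assume that it is finite. Rescale $Q$ to the unit cube. Let $\tilde{\mathrm E}_\vartheta$ denote expectation when the clusters are independent with density $e^{-\lambda\Delta_\vartheta}/M(\vartheta)$ relative to their true law. By Fubini's theorem, $M$ is positive and Lipschitz, with $\nabla\log M=-\lambda\tilde{\mathrm E}_\vartheta\nabla\rho_\vartheta$ almost everywhere. Put
$$Y(\vartheta)=\exp(-\lambda n\mathbb P_n\Delta_\vartheta)/M(\vartheta)^{n-1}.$$
If $\hat\vartheta\in Q$, then $\sup_QY\ge(\sup_QM)^{1-n}$, because $\mathbb P_n\Delta_{\hat\vartheta}\le0$.

Morrey's inequality states that $\sup_Q|F|^{d+1}\le C_d\int_Q(|F|^{d+1}+\|\nabla F\|^{d+1})$ for Lipschitz $F$. Applied to $F=Y^{1/(d+1)}$, it gives
$$\mathrm E\sup_QY\le C_d\int_Q\mathrm E\big[Y(1+\|\nabla\log Y\|^{d+1})\big]d\vartheta=C_d\int_QM\,\tilde{\mathrm E}_\vartheta\big[1+\|\nabla\log Y\|^{d+1}\big]d\vartheta.$$
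Now
$$\nabla\log Y=-\lambda n(\mathbb P_n-\tilde{\mathrm E}_\vartheta)\nabla\rho_\vartheta-\lambda\tilde{\mathrm E}_\vartheta\nabla\rho_\vartheta .$$
The first term is a centred sum under $\tilde{\mathrm E}_\vartheta$. The Marcinkiewicz–Zygmund inequality therefore gives
$$\tilde{\mathrm E}_\vartheta\|\nabla\log Y\|^{d+1}\le C_d(\lambda\sqrt n)^{d+1}\tilde{\mathrm E}_\vartheta\|\nabla\rho_\vartheta\|^{d+1}.$$
Hence $\mathrm E\sup_QY\le C_dB$, and Markov's inequality proves (4).

*Step 2: summation.* Cut each side of $\Theta$ into equal parts, using $\lceil\sqrt{nm}\rceil$ parts for the coordinates of $\gamma$ and $\lceil\sqrt n\rceil$ parts for the others. For each resulting cell $Q$, we have $\sqrt n\|l\circ\nabla\rho_\vartheta\|\le C\|\nabla_m\rho_\vartheta\|$. With $D_Q=\inf_QD$, it follows from (4), A.4 and A.5 that
$$\Pr(\hat\vartheta\in Q)\le C\exp(-VnD_Q^2/2).$$
The function $D$ varies by at most $C/\sqrt n$ on a cell. So $nD_Q^2\ge nt^2/2-C$ whenever $Q$ meets $\{D\ge t\}$, and
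$$\Pr\{D(\hat\vartheta)\ge t\}\le Ce^{-Vnt^2/8}\sum_Qe^{-VnD_Q^2/4}.$$
Fix a cell containing $\vartheta_0$. Let $k$ be the largest number of cells lying strictly between it and $Q$ in a coordinate direction. By concavity of the logarithm,
$$\sqrt nD_Q\ge\sqrt n\log(1+ck/\sqrt n)\ge\log(1+ck).$$
The sum over $Q$ is thus at most $C\sum_{k\ge0}(1+k)^d\exp\{-V\log^2(1+ck)/4\}$, which is finite. This proves the first bound.

Since $\Theta$ is bounded, $D(\vartheta)\ge c\|\vartheta-\vartheta_0\|$, and (3) follows. The assertions about the MLE and the MDPDE follow from Lemmas 5 and 6 below. $\square$

By (3), every moment of $\sqrt n\|\hat\beta-\beta_0\|$ and of $\sqrt{nm}\|\hat\gamma-\gamma_0\|$ is bounded uniformly in $n,m\ge2$. In particular, $\hat\gamma$ is consistent as $m\to\infty$ even with two clusters.

Inequality (4) also gives a bound under curvature and Lipschitz-type conditions, with no model assumption. Bounds of this kind are known in general parametric theory (Spokoiny, 2012). We record one because it compares directly with (1): curvature in $(\beta,\eta)$ jointly removes the need for convexity, truncation and $\Omega_n$.

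**Corollary 2.** *Suppose that A.1 holds, that the loss is continuously differentiable, and that $\mathrm E\Delta_\vartheta\ge V\|\vartheta-\vartheta_0\|^2$ and $\mathrm E\exp(\|\nabla\rho_\vartheta\|/k)\le2$ on $\Theta$, for some $V,k>0$. Then, for $n\ge2$ and $t>0$,*
$$\Pr(\sqrt n\|\hat\vartheta-\vartheta_0\|\ge kt/V)\le C_de^{-t^2/9}.$$

*Proof.* Let $s=\|\vartheta-\vartheta_0\|>0$ and $T=|\Delta_\vartheta|/(ks)$. Jensen's inequality along the segment from $\vartheta_0$ to $\vartheta$ gives $\mathrm Ee^T\le2$, and hence $Vs\le k$. Take $\lambda=V/(2k^2)$, so that $\lambda ks\le1/2$. Then
$$M(\vartheta)\le1-\lambda Vs^2+(\lambda ks)^2\,\mathrm E(e^T-1-T)\le1-V^2s^2/(4k^2).$$
Cut each side of $\Theta$ into the fewest equal parts of length at most $l_0=k/(V\sqrt n)$. Since $e^{-\lambda\Delta_\vartheta}\le e^{T/2}$, the last factor in (4) is at most $C_d$ by the Cauchy–Schwarz inequality. A cell at distance $jl_0$ from $\vartheta_0$ therefore contains $\hat\vartheta$ with probability at most $C_de^{-j^2/8}$. At most $C_d(1+j)^d$ cells lie within that distance. Summing over the cells with $j\ge t-\sqrt d$ gives the result. $\square$

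We next show that (3) cannot be improved. Let $t_0$ be half the length of the shortest side of $\Theta$. We add one assumption.

- **A.6** The model is linear, logistic or Poisson. The first coordinate of $z$ equals one, and $\mathrm Ee^{k\|x\|}<\infty$ for every $k$.

**Theorem 3 (Optimality of the exponents).** *Under A.1–A.3 and A.6, for all $n\ge1$, $m\ge2$ and $0<t\le t_0$, every estimator $\tilde\beta=(\tilde a,\tilde\gamma)$ satisfies*
$$\sup_\vartheta{\Pr}_\vartheta(\|\tilde a-a\|\ge t)\ge\tfrac14e^{-Cnt^2},\qquad \sup_\vartheta{\Pr}_\vartheta(\|\tilde\gamma-\gamma\|\ge t)\ge\tfrac14\exp\{-Cn\,g(\sqrt m\,t)^2\}.$$

*Proof.* We use Le Cam's two-point method. Take $\vartheta,\vartheta'\in\Theta$ that differ only in the block being estimated, by a vector of length $2t$. The larger of the two error probabilities is at least
$$\tfrac12\|P_\vartheta^n\wedge P_{\vartheta'}^n\|\ge\tfrac14H(P_\vartheta,P_{\vartheta'})^{2n}.\tag{5}$$
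If the points differ in $a$, then $H(P_\vartheta,P_{\vartheta'})$ is at least the affinity of the two normal laws of $v$. That affinity is at least $e^{-Ct^2}$, which proves the first bound.

For the second, direct integration gives
$$H(\Pi_\xi,\Pi_{\xi'})=\big(\mathrm Ee^{-J(x^T\xi,x^T\xi')}\big)^m\ge\exp\{-m\,\mathrm EJ(x^T\xi,x^T\xi')\},\tag{6}$$
where
$$J(\theta,\theta')=\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big)\le\frac{(\theta-\theta')^2}8\max_{[\theta,\theta']}b''.$$
Let $r=\sqrt m\,t$ and $B(v)=\mathrm E_x[\|x\|^2\sup_\gamma b''(z^Tv+w^T\gamma)]$. Adding $v$ to the data shows that
$$H(P_\vartheta,P_{\vartheta'})\ge\mathrm E_v\exp\{-r^2B(v)/2\}.$$
We have $\mathrm E_vB(v)\le C$. This is clear when $b''$ is bounded. In the Poisson model, bound the supremum by the sum over the vertices of the range of $\gamma$, and use A.3. Jensen's inequality now gives $H\ge e^{-Cr^2}$. This settles the linear model, and the other two models when $r\le1$.

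Let $r>1$ in the logistic or Poisson model. Since $b''(\theta)\le e^\theta$, we have $B(v)\le Cr^{-2}$ on the unit ball centred at $(-2\log r,0,\dots,0)$. This ball has probability at least $\exp\{-C(1+\log r)^2\}$. Hence $H\ge\exp\{-Cg(r)^2\}$, and (5) completes the proof. $\square$

For fixed $t$ we can identify the constant. Put $\psi(\theta)=|\theta|$ in the logistic model and $\psi(\theta)=-\theta$ in the Poisson model. In both cases
$$\tfrac14e^{-\psi(\theta)}\le b''(\theta)\le e^{-\psi(\theta)}.\tag{7}$$
Let $\mathcal E(u)=\{x:\psi(z^Tu)<1\}$. These are the covariate values that remain informative when the random effect is $u\log m$. Let $\mathcal U$ be the set of $u$ for which they fail to identify $\gamma$. That is, $u\in\mathcal U$ if some $\zeta=(\zeta_a,\zeta_\gamma)$ with $\zeta_\gamma\ne0$ satisfies $x^T\zeta=0$ for almost every $x\in\mathcal E(u)$. With $G_0=G(\eta_0)$, define
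$$\kappa=\inf_{u\in\mathcal U}\tfrac12u^TG_0^{-1}u.$$
Under A.6, $\mathcal U$ contains $(-1,0,\dots,0)$, for which $\mathcal E(u)$ is empty. Under A.3, it excludes a neighbourhood of zero. Thus $0<\kappa<\infty$.

**Theorem 4 (Exact rate of exponential consistency).** *Assume A.1–A.3 and A.6 in the logistic or Poisson model. Fix $(a_0,\eta_0)$ and $0<t\le t_0$, and put*
$$\pi(\tilde\gamma)=\sup_{\gamma_0}{\Pr}_{(a_0,\gamma_0,\eta_0)}(\|\tilde\gamma-\gamma_0\|\ge t).$$
*As $m\to\infty$, uniformly in $n\ge1$,*
$$\frac{-\log\pi(\hat\gamma_{\rm ML})}{n\log^2m}\to\kappa\qquad\text{and}\qquad\frac{-\log\inf_{\tilde\gamma}\pi(\tilde\gamma)}{n\log^2m}\to\kappa.$$
*The infimum is over all estimators, including those that use $(a_0,\eta_0)$.*

*Proof.*

*Step 1: a lower bound for every estimator.* Take $u\in\mathcal U$ and a corresponding $\zeta$, scaled so that $\|\zeta_\gamma\|=2t$. Choose $\vartheta_0$ and $\vartheta_1$ in $\Theta$ with the given $(a_0,\eta_0)$ and with $\gamma_1=\gamma_0+\zeta_\gamma$. Write $\phi=\phi_{a_0,\eta_0}$ and $\xi=(v,\gamma_0)$. Shifting $v$ by $\zeta_a$ in the mixture $P_{\vartheta_1}$ gives
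$$\|P_{\vartheta_0}\wedge P_{\vartheta_1}\|\ge\int\min\{\phi(v),\phi(v+\zeta_a)\}\,\|\Pi_\xi\wedge\Pi_{\xi+\zeta}\|\,dv.$$
Suppose that $\|v-u\log m\|\le1$. Then $J(x^T\xi,x^T\xi+x^T\zeta)$ vanishes almost surely on $\mathcal E(u)$. Off this set, it is at most $Cm^{-1}\|x\|^2e^{C\|x\|}$ by (7). So (6) gives $\|\Pi_\xi\wedge\Pi_{\xi+\zeta}\|\ge c$, and
$$\|P_{\vartheta_0}\wedge P_{\vartheta_1}\|\ge\exp\{-\tfrac12u^TG_0^{-1}u\log^2m-C\log m\}.$$
Every estimator satisfies
$$\pi(\tilde\gamma)\ge\tfrac12\|P_{\vartheta_0}^n\wedge P_{\vartheta_1}^n\|\ge\tfrac12\|P_{\vartheta_0}\wedge P_{\vartheta_1}\|^n.$$
As $u\in\mathcal U$ was arbitrary, both ratios have upper limit at most $\kappa$.

*Step 2: separation of the conditional laws.* Fix $0<\kappa'<\kappa''<\kappa$. The compact set $\mathcal K=\{u:u^TG_0^{-1}u\le2\kappa''\}$ is disjoint from $\mathcal U$. Put
$$\mathcal E_\epsilon(u)=\{x:\|x\|\le1/\epsilon,\ \psi(z^Tu)\le1-\epsilon\}.$$
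We claim that, for some $\epsilon\in(0,1)$,
$$\mathrm E\big[\min\{1,(x^T\zeta)^2\};\,\mathcal E_\epsilon(u)\big]\ge c\qquad\text{whenever }u\in\mathcal K,\ \|\zeta_\gamma\|\ge t/2.\tag{8}$$
First fix $u\in\mathcal K$. The subspaces $N_\epsilon=\{\zeta:x^T\zeta=0\text{ a.s. on }\mathcal E_\epsilon(u)\}$ decrease as $\epsilon\downarrow0$, so they stabilize. Since $u\notin\mathcal U$, we have $N_\epsilon\subset\{\zeta_\gamma=0\}$ for small $\epsilon$. The projection of $\zeta$ on $N_\epsilon^\perp$ then has norm at least $t/2$. The left side of (8) depends only on this projection. On $N_\epsilon^\perp$ it is continuous, positive away from zero and nondecreasing along rays. This proves (8) at $u$. Moreover, $\mathcal E_\epsilon(u)\subset\mathcal E_{\epsilon/2}(u')$ when $\|u'-u\|\le\epsilon^2/2$. A finite cover of $\mathcal K$ proves the claim.

Discard the observations with $\|x_j\|>1/\epsilon$, and let $\bar\Pi_\xi$ be the conditional law of what remains. By A.2, and because $J$ increases as $\theta'$ moves away from $\theta$,
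$$J(\theta,\theta')\ge c\,b''(\theta)\min\{1,(\theta-\theta')^2\}.$$
Let $\xi=(a_0+u\log m,\gamma_0)$ with $u\in\mathcal K$. By (7), $b''(x^T\xi)\ge cm^{\epsilon-1}$ on $\mathcal E_\epsilon(u)$. For any $\xi'=(v',\gamma)$ with $\|\gamma-\gamma_0\|\ge t/2$, (8) and the calculation in (6) give
$$H(\bar\Pi_\xi,\bar\Pi_{\xi'})\le(1-cm^{\epsilon-1})^m\le\exp(-cm^\epsilon).\tag{9}$$

*Step 3: separation of the marginal laws.* Fix $\lambda\in(0,1)$, and take $\vartheta$ with $\|\gamma-\gamma_0\|\ge t/2$. Choose nets of mesh $\exp(-\log^3m)$ in the two sets
$$\{(a_0+u\log m,\gamma_0):u\in\mathcal K\}\qquad\text{and}\qquad\{(a+u\log m,\gamma):\|u\|\le K\},$$
where $K$ is a large constant. Each net needs at most $\exp(C\log^3m)$ points. Let $\mathcal R$ be the event that the largest $\bar\Pi$-likelihood over the second net is at least the largest over the first.

By (9) and a union bound, this test errs with probability at most $\exp(C\log^3m-cm^\epsilon)$ at each net point. On the two sets, the retained observations have $b''(\theta_j)\le m^C$. By Pinsker's inequality, moving $\xi$ to the nearest net point thus changes probabilities by at most $m^C\exp(-\log^3m)$. We add the normal probabilities that $\xi$ falls outside the respective set. For large $K$ and then large $m$, this gives
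$$P_{\vartheta_0}(\mathcal R)\le e^{-\kappa'\log^2m},\qquad P_\vartheta(\mathcal R^c)\le e^{-(\kappa'/\lambda)\log^2m}.$$
By (2), uniformly in $\gamma_0$ and in such $\vartheta$,
$$\mathrm E(f_\vartheta/f_{\vartheta_0})^\lambda\le2\exp\{-(1-\lambda)\kappa'\log^2m\}.\tag{10}$$

*Step 4: the MLE.* Let $T=(1+\|\nabla_m\log f_\vartheta\|)^{d+1}$. Hölder's inequality gives
$$\mathrm E\big[(f_\vartheta/f_{\vartheta_0})^\lambda T\big]\le\big(\mathrm E_\vartheta T^{2/\lambda}\big)^{\lambda/2}\big\{\mathrm E(f_\vartheta/f_{\vartheta_0})^{\lambda/(2-\lambda)}\big\}^{1-\lambda/2}\le Ce^{-(1-\lambda)\kappa'\log^2m}.$$
The last step uses Lemma 5 and (10) with $\lambda/(2-\lambda)$ in place of $\lambda$.

Use the cells from the proof of Theorem 1, of which there are at most $C(nm)^{d/2}$. For large $m$, a cell that meets $\{\|\gamma-\gamma_0\|\ge t\}$ lies in $\{\|\gamma-\gamma_0\|\ge t/2\}$. Hence (4) yields
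$$\pi(\hat\gamma_{\rm ML})\le C(nm)^{d/2}2^n\exp\{-(1-\lambda)\kappa'n\log^2m\}.$$
The logarithm of the prefactor is $o(n\log^2m)$, uniformly in $n$. Letting $\lambda\downarrow0$ and $\kappa'\uparrow\kappa$ completes the proof. $\square$

## 4 Illustrations

The next two lemmas verify A.4 and A.5 for the estimators of Section 2. Their proofs, which do not use the results of Section 3, are in Appendices A and B.

**Lemma 5 (MLE).** *Assume A.1–A.3 and put $S_\vartheta=\nabla_m\log f_\vartheta$. For each fixed $k$, all $m\ge2$ and all $\vartheta,\vartheta_0\in\Theta$,*
$$\mathrm E_\vartheta\|S_\vartheta\|^k\le C,\qquad H(P_\vartheta,P_{\vartheta_0})\le\exp\{-cD(\vartheta)^2\}.$$
*Consequently, the negative log-likelihood satisfies A.4 and A.5 with $\lambda=1/2$.*

**Lemma 6 (MDPDE).** *Assume A.1–A.3 in the linear or logistic model with bounded $x$, and fix $A>0$. The density power divergence loss satisfies A.4 and A.5, with the same constants for all $m\ge2$ and $0<\alpha\le A/m$.*

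Since $A$ is arbitrary, Lemma 6 covers every $\alpha>0$ when $m$ is fixed.

### 4.1 The linear mixed model

Here the second bound in (3) is $C\exp(-cnmt^2)$. The restriction on $\alpha$ in Lemma 6 is needed for this bound.

**Proposition 7.** *Assume A.1–A.3 in the linear model with bounded $x$, and fix $0<t\le t_0$. There are $\epsilon,C,m_0>0$ such that the MDPDE satisfies*
$$\sup_\vartheta{\Pr}_\vartheta(\|\hat\gamma-\gamma\|\ge t)\ge e^{-Cm}$$
*whenever $m\ge m_0$, $0<\alpha\le1$ and $2n<e^{\epsilon\alpha m}$.*

*Proof.* Let $\Sigma=I+ZGZ^T$ and $Q_\vartheta=(y-X\beta)^T\Sigma^{-1}(y-X\beta)$. Up to a positive factor, the loss is
$$|\Sigma|^{-\alpha/2}\big\{\alpha(1+\alpha)^{-1-m/2}-e^{-\alpha Q_\vartheta/2}\big\}.$$
We have $1\le|\Sigma|\le(Cm)^q$. Also, $Q_\vartheta$ is at least the squared distance from $y-X\beta$ to the column space of $Z$.

Take $\vartheta_0,\vartheta_1\in\Theta$ that differ only in $\gamma$, with $\|\gamma_1-\gamma_0\|=2t$. For small $c_0>0$ and $\epsilon\le\min(1/8,c_0t^2/9)$, consider the following event:

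1. The first cluster has $X^TX\succeq c_0mI$ and $\|y-X\beta_1\|^2\le\epsilon m$.
2. In every other cluster, the squared distance from $y$ to the column space of $X$ is at least $4\epsilon m$.

Under $\vartheta_0$, the first part has probability at least $e^{-Cm}$. Indeed, the design condition has probability tending to one. Given $X$ and $\|u\|\le1$, each coordinate of $y-X\beta_1$ independently lies in $[-\sqrt\epsilon,\sqrt\epsilon]$ with probability at least $c$. The squared distances in the second part are chi-squared with at least $m-p$ degrees of freedom. So that part fails with probability at most $ne^{-cm}\le1/2$ when $\epsilon$ is small.

On this event, every $\vartheta$ with $\|\gamma-\gamma_0\|<t$ has $Q_\vartheta\ge4\epsilon m$ in all clusters. For the first cluster this follows from $Q_\vartheta^{1/2}\ge t\sqrt{c_0m}-\sqrt{\epsilon m}$. The total loss at such $\vartheta$ is therefore at least $-ne^{-2\epsilon\alpha m}$. For large $m$, the total loss at $\vartheta_1$ is at most
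$$n(1+\alpha)^{-m/2}-(Cm)^{-q\alpha/2}e^{-\epsilon\alpha m/2}\le ne^{-2\epsilon\alpha m}-e^{-\epsilon\alpha m}<-ne^{-2\epsilon\alpha m}.$$
Hence $\|\hat\gamma-\gamma_0\|\ge t$ on the event. $\square$

Suppose that $\alpha=\alpha_m\le1$ and that $m\alpha_m$ is unbounded. Along a subsequence, Proposition 7 then applies with $n\to\infty$, which contradicts (3). So for tuning parameters in $(0,1]$, the MDPDE satisfies (3) uniformly in $n$ and $m$ exactly when $\alpha_m=O(1/m)$.

### 4.2 Logistic and Poisson mixed models

For a random intercept model with variance $\sigma^2$, we have $\mathcal U=\{u:\psi(u)\ge1\}$. In both models, Theorem 4 becomes
$$\pi(\hat\gamma_{\rm ML})=\exp\Big\{-(1+o(1))\frac{n\log^2m}{2\sigma^2}\Big\}.$$
The leading term depends on neither $t$ nor the covariate distribution.

With random slopes the two models can differ. Let $z=(1,s)$ with $s$ uniform on $\{-1,1\}$, let $w$ be standard normal and independent of $s$, and let $G_0=\mathrm{diag}(\sigma_1^2,\sigma_2^2)$. Then $u\in\mathcal U$ exactly when $\psi(u_1+u_2)\ge1$ and $\psi(u_1-u_2)\ge1$. This gives $\kappa=1/(2\sigma_1^2)$ in the Poisson model and $\kappa=1/\{2\max(\sigma_1^2,\sigma_2^2)\}$ in the logistic model.

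## 5 Conclusions

Exponential consistency in GLMMs requires neither a convex loss nor any relation between the number of clusters and their size. For the MLE in linear, logistic and Poisson models with a random intercept, the upper and lower bounds match up to constants in the exponent. In the last two models, as $m\to\infty$, they also match in the leading constant, so estimating the variance components costs nothing to first order.

The parameter set here is compact and of fixed dimension, with $G$ nonsingular and the dispersion known. Our verification of A.4 uses independent covariate rows, which excludes covariates that vary only between clusters. We have not treated the MDPDE in the Poisson model, or determined its leading constant in the logistic model.

## Appendix A: Proof of Lemma 5

By A.2, $ce^{-|\theta|}\le b''(\theta)\le Ce^{|\theta|}$ and $|b'(\theta)|+|b'''(\theta)|\le Ce^{|\theta|}$. Since $b$ is convex, the conditional likelihood grows at most exponentially in $\|v\|$. These bounds justify the differentiations under Gaussian integrals below.

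The score $S_\vartheta$ is the conditional expectation, given $(y,X)$, of the vector with blocks
$$\nabla_{a,\eta}\log\phi_{a,\eta}(v)\qquad\text{and}\qquad m^{-1/2}\sum_jw_j\{y_j-b'(\theta_j)\}.$$
The first block has bounded moments by A.1. Given $v$, the summands in the second block are independent and centred. Its moments are therefore bounded, by the Marcinkiewicz–Zygmund inequality and A.3. Jensen's inequality gives $\mathrm E_\vartheta\|S_\vartheta\|^k\le C$. Assumption A.5 follows, because
$$\mathrm E\big[(f_\vartheta/f_{\vartheta_0})^{1/2}\|S_\vartheta\|^{d+1}\big]\le\big(\mathrm E_\vartheta\|S_\vartheta\|^{2d+2}\big)^{1/2}.$$

It remains to prove the bound on $H$, which is A.4. Let $h(\vartheta,\vartheta')=\{2-2H(P_\vartheta,P_{\vartheta'})\}^{1/2}$ be the Hellinger distance. Put $\delta=\gamma-\gamma_0$ and $r=\sqrt m\|\delta\|$. For any vector statistic $T$, the Cauchy–Schwarz inequality gives
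$$\int\|T\|\,|dP_\vartheta-dP_{\vartheta'}|\le h(\vartheta,\vartheta')\big(2\mathrm E_\vartheta\|T\|^2+2\mathrm E_{\vartheta'}\|T\|^2\big)^{1/2}.\tag{11}$$

*Step 1: $h(\vartheta,\vartheta')\ge c\|\vartheta-\vartheta'\|$.* Take $T=(y_1,y_1y_2)$ and $\Psi_\vartheta(x_1,x_2)=\mathrm E_\vartheta(T\mid x_1,x_2)$. By (11) and A.3, it suffices to prove
$$\mathrm E\|\Psi_\vartheta-\Psi_{\vartheta'}\|\ge c\|\vartheta-\vartheta'\|,$$
a statement that does not involve $m$. Suppose that it fails. By compactness and Fatou's lemma, one of the following holds almost surely:

(i) $\Psi_\vartheta=\Psi_{\vartheta'}$ for some $\vartheta\ne\vartheta'$;

(ii) $\partial_e\Psi_\vartheta=0$ for some $\vartheta$ and some unit vector $e$.

By continuity, the identity holds for all $x_1,x_2$ in the support of $x$, including $x_1=x_2$.

On this diagonal, $\Psi_\vartheta=\Phi(x^T\beta,z^TGz)$, where
$$\Phi(\mu,s)=\big(\mathrm Eb'(\theta),\ \mathrm E\{b'(\theta)^2\}\big),\qquad\theta\sim N(\mu,s).$$
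For $s>0$, we have $\partial_\mu\mathrm EF(\theta)=\mathrm EF'(\theta)$ and $\partial_s\mathrm EF(\theta)=\mathrm E[F'(\theta)(\theta-\mu)]/(2s)$. The Jacobian determinant of $\Phi$ is therefore
$$s^{-1}\{\mathrm Eb''(\theta)\}^2\,\mathrm{Cov}_*(b'(\theta),\theta),$$
where $*$ refers to the normal law reweighted by $b''$. It is positive because $b'$ is strictly increasing.

For each $s$, the first coordinate of $\Phi$ is an increasing bijection from $\mathbb R$ onto $b'(\mathbb R)$. Its level sets are thus graphs over $s>0$. Along each of them, the positive determinant makes the second coordinate strictly increasing. So $\Phi$ is injective and has nonsingular derivative. If $z=0$, the variance is zero for every parameter, and the first coordinate is $b'(x^T\beta)$. It follows that, throughout the support, $x^T\beta$ and $z^TGz$ agree at the two parameters in case (i), and have zero derivative in case (ii).

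Now let $x_1,x_2$ be arbitrary support points. With the means and variances held fixed, Gaussian integration by parts shows that $\mathrm E[b'(\theta_1)b'(\theta_2)]$ has derivative $\mathrm E[b''(\theta_1)b''(\theta_2)]>0$ with respect to the covariance $z_1^TGz_2$. So this covariance also agrees, or has zero derivative. Since the support spans $\mathbb R^p$, the same is true of $\beta$ and $G$. But the map $L\mapsto LL^T$ and its derivative are injective under A.1. Both cases are thus impossible.

*Step 2: $h(\vartheta,\vartheta_0)\ge c\min(1,r)$.* By Step 1, we may assume that $m$ exceeds a large constant. Choose $R$ so that $\bar x=x\,1\{\|x\|\le R\}$ has a positive definite second moment matrix. Put
$$\bar Y=\frac1m\sum_j\bar x_jy_j,\qquad F(\xi)=\mathrm E(\bar Y\mid\xi)=\mathrm E[\bar x\,b'(\bar x^T\xi)].$$
The derivative satisfies
$$F'(\xi)=\mathrm E[\bar x\bar x^Tb''(\bar x^T\xi)]\succeq ce^{-R\|\xi\|}I,\tag{12}$$
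so $F$ is a smooth diffeomorphism onto an open set. For $|s|\le1$,
$$\mathrm E(e^{sy_j}\mid\theta_j)=e^{b(\theta_j+s)-b(\theta_j)}\le\exp(C|s|e^{|\theta_j|}).$$
Given $\xi$, the summands of $\bar Y$ therefore have sub-exponential norm at most $Ce^{R\|\xi\|}$.

Let $\chi\ge0$ be smooth and compactly supported, and equal to one when $\|v\|\le1$ and $\gamma$ is in its parameter range. Define
$$\tau(F(v,\gamma))=\chi(v,\gamma)(\gamma-\gamma_0),$$
with $\tau=0$ outside the image of $F$. The first two derivatives of $\tau$ are bounded uniformly in $\gamma_0$. Put $T=\tau(\bar Y)$ and $N(\xi)=\mathrm E(T\mid\xi)-\tau(F(\xi))$.

The conditional score of the observations entering $\bar Y$ is $U=\sum_j\bar x_j\{y_j-b'(\theta_j)\}$. So the derivative of $\mathrm E(T\mid\xi)$ is $\mathrm E(TU^T\mid\xi)$. We have $\mathrm E(U\mid\xi)=0$ and $\mathrm E[(\bar Y-F)U^T\mid\xi]=F'$. Expanding $\tau$ around $F(\xi)$ now gives
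$$\|N'(\xi)\|\le C\,\mathrm E\big[\|\bar Y-F(\xi)\|^2\|U\|\mid\xi\big]\le Cm^{-1/2}e^{3R\|\xi\|}.$$

Let $\vartheta'=(a_0,\gamma,\eta_0)$. The law of $v$ is the same under $\vartheta'$ and $\vartheta_0$, so
$$\mathrm E_{\vartheta'}T-\mathrm E_{\vartheta_0}T=\delta\,\mathrm E\chi(v,\gamma)+O(m^{-1/2}\|\delta\|).$$
This has norm at least $c\|\delta\|$ for large $m$. Also $\|T\|\le C\|\delta\|+C\|\bar Y-F(\xi)\|$ under both parameters, so $\mathrm E\|T\|^2\le C(\|\delta\|^2+1/m)$. By (11), $h(\vartheta',\vartheta_0)\ge c\min(1,r)$.

Finally, $h(\vartheta,\vartheta')$ is at most the Hellinger distance between the two normal laws of $v$. That distance is at most $C\|\vartheta-\vartheta_0\|$, and hence at most $Ch(\vartheta,\vartheta_0)$ by Step 1. The triangle inequality completes this step.

*Step 3: $H(P_\vartheta,P_{\vartheta_0})\le C\exp\{-cg(r)^2\}$.* Consider first the linear model. Hoeffding's inequality for the entries of $\sum_j\bar x_j\bar x_j^T$ shows that $X^TX\succeq cmI$ with probability at least $1-Ce^{-cm}$. Given such an $X$, the $\gamma$-block of the least squares estimator within the cluster is normal with mean $\gamma$. Its covariance is free of $\vartheta$ and at most $CI/m$. Hence $H\le e^{-cr^2}+Ce^{-cm}$, which suffices because $r^2\le Cm$.

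For the other models, put $s=\log(1+r)/(4R)$. Suppose that $\xi=(v,\gamma_0)$ and $\xi'=(v',\gamma)$ both have norm at most $s$. By (12),
$$\|F(\xi)-F(\xi')\|\ge2\omega,\qquad\text{where }\omega=ce^{-Rs}\|\delta\|.$$
Let $\mathcal R$ be the event that $\bar Y$ is at distance at least $\omega$ from the set $\{F(v,\gamma_0):\|(v,\gamma_0)\|\le s\}$. Under either parameter, this test can err only if $\|\xi\|>s$ or $\|\bar Y-F(\xi)\|\ge\omega$. The normal tail bound and Bernstein's inequality show that both error probabilities are at most
$$Ce^{-cs^2}+C\exp(-cr^2e^{-4Rs})\le C\exp\{-c\log^2(1+r)\}.$$
Here we used the boundedness of $\|\delta\|$ and the inequality $r^2/(1+r)\ge\log^2(1+r)$. Now apply (2) with $\lambda=1/2$.

*Step 4: conclusion.* Steps 1 and 2 give $H\le1-c\min(1,D^2)$. Step 3 gives $H\le Ce^{-cD^2}$, because $D-g(r)$ is bounded. Use the first inequality when $D$ is below a large constant, and the second otherwise. This yields $H\le e^{-cD^2}$ with a smaller $c$. $\square$

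## Appendix B: Proof of Lemma 6

Write $f=f_\vartheta$, $f_0=f_{\vartheta_0}$, $\Lambda=\log(f/f_0)$, $D=D(\vartheta)$ and $h=h(\vartheta,\vartheta_0)$. We keep $\delta$ and $r$ from Appendix A. In both models, $f\le1$ and $D^2\le Cm$.

*Step 1: a set on which the weights are bounded below.* We construct an event $\Gamma$ such that, for all $\vartheta$,
$$P_\vartheta(\Gamma^c)\le e^{-cm},\qquad f_\vartheta\ge e^{-Cm}\text{ on }\Gamma,\qquad\int_\Gamma\big(\sqrt{dP_\vartheta}-\sqrt{dP_{\vartheta_0}}\big)^2\ge h^2/2.\tag{13}$$
In the logistic model, take $\Gamma$ to be the whole space. The lower bound on $f_\vartheta$ follows by integrating over $\|u\|\le1$.

In the linear model, take $\Gamma=\{y^T(I+ZZ^T)^{-1}y\le Km\}$. The covariance $I+ZGZ^T$ lies between constant multiples of $I+ZZ^T$, and $\|X\beta\|^2\le Cm$. For large $K$, the chi-squared tail bound gives $P_\vartheta(\Gamma^c)\le e^{-cKm}$. The formula for the normal density gives the second property.

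For the third property, the integral over $\Gamma^c$ is at most $2e^{-cKm}$. Differentiating $\sqrt f$ along the segment from $\vartheta_0$ to $\vartheta$ shows that it is also at most
$$D^2\sup_{\vartheta'}\mathrm E_{\vartheta'}[\|S_{\vartheta'}\|^2;\Gamma^c]\le CD^2e^{-cKm/2}.$$
These constants do not depend on $K$. Since $h^2\ge c\min(1,D^2)$ by Lemma 5, a large fixed $K$ gives (13).

As $\alpha m\le A$, there is a constant $\omega_0\in(0,1]$ such that $f_\vartheta^\alpha\ge\omega_0$ on $\Gamma$. By the mean value theorem,
$$\Delta_\vartheta=W-(1+\alpha)\omega\Lambda,\qquad W=\int(f^{1+\alpha}-f_0^{1+\alpha}),\tag{14}$$
where $0<\omega\le1$, and $\omega\ge\omega_0$ on $\Gamma$. The term $W$ depends only on $X$ and satisfies $|W|\le1$. Also $|W|\le(1+\alpha)\int|f-f_0|$, so $\mathrm EW^2\le Ch^2$.

Let $\lambda_1=1/(2+2A)$. For $0<\lambda\le\lambda_1$, considering the two signs of $\Lambda$ separately gives
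$$e^{-\lambda\Delta_\vartheta}\le e\big(e^{\Lambda/2}+e^{\lambda\omega_0\Lambda}+1_{\Gamma^c}\big).\tag{15}$$

*Step 2: A.5 holds for each fixed $\lambda\le\lambda_1$.* Since
$$\nabla_m\rho_\vartheta=(1+\alpha)\Big(\int f^{1+\alpha}S_\vartheta-f^\alpha S_\vartheta\Big),$$
we have $\|\nabla_m\rho_\vartheta\|\le CT$ with $T=\|S_\vartheta\|+\mathrm E_\vartheta(\|S_\vartheta\|\mid X)$. For fixed $s\in(0,1)$, Jensen's inequality and Lemma 5 give
$$\mathrm E[e^{s\Lambda}T^{d+1}]\le\big(\mathrm E_\vartheta T^{(d+1)/s}\big)^s\le C.$$
This handles the first two terms in (15). The third occurs only in the linear model, where the explicit score satisfies $\|S_\vartheta\|\le Cm^2(1+\|y\|^2)$. There the Cauchy–Schwarz inequality gives $\mathrm E[T^{d+1};\Gamma^c]\le m^Ce^{-cm}\le C$.

*Step 3: A.4 for large $D$.* For $0<s\le1/2$, Jensen's inequality gives $\mathrm Ee^{s\Lambda}\le H(P_\vartheta,P_{\vartheta_0})^{2s}$. By (13), (15) and Lemma 5, $\mathrm Ee^{-\lambda_1\Delta_\vartheta}\le Ce^{-cD^2}$. There is thus a constant $D_1$ beyond which the prefactor can be absorbed into the exponent. By Jensen's inequality again,
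$$\mathrm Ee^{-\lambda\Delta_\vartheta}\le e^{-c\lambda D^2}\qquad\text{for }D\ge D_1,\ \lambda\le\lambda_1.$$

*Step 4: A.4 for $D\le D_1$.* In this range $r\le CD$. The mean of $\Delta_\vartheta$ can be written as
$$\mathrm E\Delta_\vartheta=(1+\alpha)\,\mathrm E_X\int\!\!\int_{f_0}^fs^{\alpha-1}(s-f_0)\,ds\,dy.$$
The inner integral is nonnegative. On $\Gamma$ it is at least
$$\omega_0\{f-f_0-f_0\log(f/f_0)\}\ge\omega_0(\sqrt f-\sqrt{f_0})^2.$$
By (13) and Lemma 5, $\mathrm E\Delta_\vartheta\ge cD^2$.

For the second moment, define $F(s)=\log^2s$ for $s\le1$ and $F(s)=4(\sqrt s-1)^2$ for $s>1$. This function is convex. It dominates both $4(\sqrt s-1)^2$ and $\max(1,\sqrt s)\log^2s$. In particular, $h^2\le\mathrm EF(e^\Lambda)/4$. Using (14) and $\mathrm E(e^{\Lambda/2}\mid X)\le1$, we obtain
$$\mathrm E\big[\Delta_\vartheta^2\max(1,e^{-\lambda_1\Delta_\vartheta})\big]\le C\,\mathrm EF(e^\Lambda).$$

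Let $\Lambda_*$ be the log-likelihood ratio when $v$ is also observed. With $\theta_j=z_j^Tv+w_j^T\gamma_0$,
$$\Lambda_*=\log\frac{\phi_{a,\eta}(v)}{\phi_{a_0,\eta_0}(v)}+\sum_jw_j^T\delta\,\{y_j-b'(\theta_j)\}-\sum_j\{b(\theta_j+w_j^T\delta)-b(\theta_j)-b'(\theta_j)w_j^T\delta\}.$$
The first term has mean and second moment $O(\|\vartheta-\vartheta_0\|^2)$. Since $b''\le1$ and $x$ is bounded, the first sum is centred with variance at most $Cr^2$, and the second sum lies in $[0,Cr^2]$. Hence $|\mathrm E\Lambda_*|+\mathrm E\Lambda_*^2\le CD^2$. As $e^\Lambda=\mathrm E(e^{\Lambda_*}\mid y,X)$, convexity gives
$$\mathrm EF(e^\Lambda)\le\mathrm EF(e^{\Lambda_*})\le\mathrm E\Lambda_*^2+8(1-\mathrm Ee^{\Lambda_*/2})\le\mathrm E\Lambda_*^2-4\mathrm E\Lambda_*\le CD^2.$$

Taylor's formula now shows that, for $\lambda\le\lambda_1$,
$$\mathrm Ee^{-\lambda\Delta_\vartheta}\le1-c\lambda D^2+C\lambda^2D^2,$$
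with $c$ and $C$ independent of $\lambda$. A sufficiently small fixed $\lambda$, together with Step 3, gives A.4. $\square$
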